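# Perfect Location Privacy Using Small Mix Zones: Zone Size Replaces Population Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Montazeri, Houmansadr and Pishro-Nik showed that a pseudonym can safely be kept for almost $n^{2/d}$ observations, where $n$ is the number of users and $d$ is the number of parameters in a mobility profile. Their guarantee requires a secret permutation of the whole population. In practice, pseudonyms are exchanged in mix zones, among a few users at a time, and anonymity is expected to build up over successive zones. We determine when it does, for random zones of $k$ users and an adversary who knows every profile and observes for an unlimited time.

First, for i.i.d. movements with $d\ge3$, we show that the longest safe pseudonym lifetime has order $k^{2/d}$, whatever the population. Below this threshold, zones of bounded size give perfect location privacy. Above it, a polynomial-time attack identifies the target with probability tending to one. The threshold has order $kn$ for $d=1$, and for $d=2$ we locate it within a logarithmic factor.

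Next, we show that exchanges between pairs of similar users recover the full lifetime $n^{2/d}$. The same thresholds hold for Markov movements.

## I. Introduction

A location-based service that protects its users with pseudonyms must decide how often to change them. The theory initiated in [1] gives an encouraging answer: the safe lifetime grows polynomially with the number of users. That theory assumes that a new pseudonym is, a priori, equally likely to belong to anyone.

A mix zone offers much less. The adversary sees $k$ pseudonyms enter and $k$ leave, and only the correspondence between them is hidden. One may hope that repetition closes the gap, since after $t$ zones a user could have followed any of $k^t$ routes. But the adversary also collects evidence along every route, and can look for one that fits the target's habits from beginning to end.

This paper resolves the competition between these two effects. Let $m$ be the number of observations made under each pseudonym. For $k=o(n)$, our results are as follows, where $c$ and $C$ do not depend on $n$, $k$ or $m$.

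| Profile dimension | Perfect location privacy | Target identified |
|---|---|---|
| $d=1$ | $m=o(kn)$ | $m=\omega(kn)$ |
| $d=2$ | $m\le ck$ | $m\ge Ck\log(2n/k)$ |
| $d\ge3$ | $m\le ck^{2/d}$ | $m\ge Ck^{2/d}$ |

The constant $c$ is uniform over profiles bounded away from the boundary of the parameter set.

The last row covers every i.i.d. model with at least four locations. It shows that a phase transition occurs with $k$ and $m$ both fixed as $n\to\infty$. On one side, observation of the entire past and future reveals asymptotically nothing about a user's location. On the other, the user is singled out of an arbitrarily large population, although each pseudonym carries only a bounded amount of information. In that regime, adding users cannot restore privacy.

## II. Related Work

Perfect location privacy was defined in [1], where it was obtained for $m=n^{2/d-\alpha}$ with $\alpha>0$. Takbiri et al. proved the converse at $m=n^{2/d+\alpha}$ and incorporated obfuscation [2]. They later treated dependent users [3] and profiles learned from training data [4]. All these works use one uniform permutation of all users, which is the case $k=n$ here.

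Mix zones are due to Beresford and Stajano [5]. Ding, Ni and Gao analyze random exchanges of identifiers at co-locations against several specific attacks [6]. Experimental studies examine how segments can be linked across identifier changes [7], [8]. We know of no earlier threshold for repeated mixing against an optimal adversary who knows the profiles.

With the location data removed, our model is a card shuffle with a public schedule and secret swaps. Such shuffles are studied in [9], and Mironov determined the mixing time for random pairs [10]. In those problems the cards emit no evidence while being shuffled. Recovery thresholds are also known for a single planted matching [11], and tracking transitions have been studied for a single diffusing target [12]. Our hidden object is an arbitrarily long sequence of dependent matchings.

Several tools are borrowed.

- The averaging argument in Lemma 2 follows [9].
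- The integration over randomly revealed variables in Lemma 3 is the area argument of coding theory [14].
- Lemma 5 controls derivatives of a free energy by its variance, in the spirit of [15].
- The attacks use Bhattacharyya bounds as in [11], renewal sums as in polymer pinning [13], and the pruning idea of sequential decoding [16].

## III. Framework

### A. Defining Location Privacy

There are $n$ users and $r$ locations. The profiles $\theta_1,\dots,\theta_n$ are independent draws from a density $f$ on a bounded open set $\Theta\subset\mathbb R^d$, with $0<f_{\min}\le f\le f_{\max}<\infty$ on $\Theta$.

Time is divided into epochs $t\in\mathbb Z$. In epoch $t$, user $u$ produces a trace
$$X_{u,t}=(X_{u,t}(1),\dots,X_{u,t}(m))\sim P_u:=P_{\theta_u}.$$
Given the profiles, all traces are independent.

User $u$ holds pseudonym $\Pi_t(u)$, and the trace is published as $Y_{\Pi_t(u),t}=X_{u,t}$. After epoch $t$, the pseudonyms are divided by a fresh uniformly random partition $G_t$ into zones of size $k$, where $k\ge2$ divides $n$. Within each zone they are reassigned by a secret uniform permutation, which gives $\Pi_{t+1}$. The process is stationary, with each $\Pi_t$ uniform. Two given users share a zone with probability
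$$p=\frac{k-1}{n-1}.$$

The adversary knows the profiles and, for a horizon $T$ of her choice, observes
$$\mathbf Y^{(T)}=\big((G_t)_{-T\le t<T},\ (Y_{j,t})_{j\le n,\,|t|\le T}\big).$$
Mutual information is always computed with the profiles fixed. Logarithms are natural. The parameters $k$ and $m$ may depend on $n$, while $r$, $\Theta$ and $f$ are fixed.

**Definition 1.** Users with profiles in $K\subseteq\Theta$ have *perfect location privacy* if
$$\lim_{n\to\infty}\ \sup_{T}\ \max_{i\le m}\ \mathbb E\Big[I\big(X_{1,0}(i);\mathbf Y^{(T)}\big)\,\mathbf 1\{\theta_1\in K\}\Big]=0 .$$

**Definition 2.** Users have *no privacy* if, for some $T=T(n)$, the adversary can determine $\Pi_0(1)$, and hence the whole trace $X_{1,0}$, with probability tending to one.

By symmetry, user 1 and epoch 0 stand for any user and any epoch.

### B. The Adversary's Posterior

Let $\mathcal P_t=\Pi_t^{-1}(G_t)$ be the zones written in terms of their true occupants. These partitions are i.i.d. uniform and independent of the traces.

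Describe a candidate history $(\Pi'_t)$ by $\sigma_t=\Pi_t^{-1}\circ\Pi'_t$. Thus $\sigma_t(u)$ is the true holder of the pseudonym that the candidate attributes to $u$. The candidate is *compatible* with the zones exactly when $\sigma_t(u)$ and $\sigma_{t+1}(u)$ lie in one block of $\mathcal P_t$ for all $u$ and $t$.

Given the zones, all compatible histories are equally likely. The posterior probability of a compatible $\sigma$ is therefore proportional to
$$\Lambda(\sigma)=\prod_{u,t}\frac{P_u(X_{\sigma_t(u),t})}{P_{\sigma_t(u)}(X_{\sigma_t(u),t})}. \tag{1}$$
The true history has $\sigma_t=\mathrm{id}$ and weight 1.

## IV. Example

Take four users, two locations, $k=2$ and $m=3$. The users visit location 1 with probabilities $0.9$, $0.1$, $0.2$ and $0.3$. The zones are $\{a,b\},\{c,d\}$ after the first epoch and $\{a,c\},\{b,d\}$ after the second. The adversary sees these traces.

| Pseudonym | Epoch 1 | Epoch 2 | Epoch 3 |
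|---|---|---|---|
| $a$ | 111 | 000 | 000 |
| $b$ | 000 | 111 | 010 |
| $c$ | 010 | 100 | 000 |
| $d$ | 001 | 000 | 111 |

Suppose user 1 starts as $a$. Judging from the zones alone, she is equally likely to hold any of the four pseudonyms in epoch 3. The traces, however, strongly favor the route $a\to b\to d$.

In a large population many users resemble user 1, and false routes can be assembled from pieces of their traces. The question is whether they meet often enough for such routes to hide her.

## V. i.i.d. Model

### A. Perfect Location Privacy with Random Mix Zones

Here a trace consists of $m$ independent locations, $d=r-1$, and $\Theta$ is the open probability simplex with one coordinate omitted.

**Theorem 1.** For every compact $K\subset\Theta$ there is $c>0$ such that users with profiles in $K$ have perfect location privacy in each of the following cases:

1. $d=1$ and $m=o(kn)$;
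2. $d\ge2$, $m\le ck^{2/d}$ and $m=o(n^{2/d})$.

In both cases, the probability that $\theta_1\in K$ and the adversary guesses $\Pi_0(1)$ also tends to zero, uniformly in $T$.

When $k=o(n)$, the last condition in case 2 is automatic. The leakage is at most $\log r$, so we may let $K$ increase to $\Theta$. Privacy therefore holds with $K=\Theta$ in case 1, and also when $d\ge2$ and $m=o(k^{2/d})$.

**Theorem 2.** Let
$$m^+=\begin{cases}kn,&d=1,\\ k\log(2n/k),&d=2,\\ k^{2/d},&d\ge3.\end{cases}$$
There is a constant $C$ such that, if $m\ge Cm^+$, the adversary can determine $\Pi_0(1)$ from $\lceil p^{-1}\log(e/p)\rceil$ consecutive epochs with error probability at most
$$C\left(\frac{k\,n^{2/d-1}}{m}\right)^{d/(d+2)} .$$
In particular, users have no privacy if $m/m^+\to\infty$. For $d\ge2$ and $k=o(n)$, they have no privacy as soon as $m\ge Cm^+$.

The proofs are in Appendices A and B.

### B. The Intuition Behind the Proof

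Consider the users whose profiles lie in a cube of side $\delta$. One of them meets another with probability of order $\min(k\delta^d,1)$ per epoch. Meanwhile, a trace supplies about $m\delta^2$ nats toward telling them apart. The cube hides its users if it contains many of them and mixing outpaces the evidence:
$$n\delta^d\to\infty,\qquad m\delta^2\lesssim\min(k\delta^d,1). \tag{2}$$

For $d=1$, shrinking the cube helps. We may shrink it almost to side $1/n$, which gives $m\approx kn$. For $d\ge3$, shrinking it below side $k^{-1/d}$ reduces meetings faster than evidence. The very close lookalikes supplied by a large population then meet too rarely to be useful. Dimension two is the borderline.

An entropy count based on (2) shows only that some constant fraction of the users is hidden. The main work in Appendix A is to show that almost all of them are, and that their locations are hidden along with their identities.

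The mobility model enters through two estimates.

**Lemma 1.**

(a) There is $a>0$ such that, for all $\theta,\theta'\in\Theta$,
$$\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}\le e^{-2am|\theta-\theta'|^2}.$$

(b) Let $K'\subset\Theta$ be compact, and let $Q\subset K'$ be a cube of side $\delta\le m^{-1/2}$. Put $\Delta_Q(x)=\sup_{\theta',\theta''\in Q}\log\big(P_{\theta'}(x)/P_{\theta''}(x)\big)$. Then $\mathbb E_{P_\theta}\Delta_Q^2\le C_{K'}\,m\delta^2$ for all $\theta\in Q$.

*Proof.* Probability vectors $q,q'$ satisfy
$$1-\sum_i\sqrt{q_iq_i'}=\tfrac12\sum_i\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2\ge\tfrac18|q-q'|^2. \tag{3}$$
Taking the product over $m$ observations gives (a).

For (b), $\log P_\theta(x)$ is a sum of $m$ logarithms of affine functions of $\theta$, each bounded away from zero on $K'$. Its Hessian is therefore $O(m)$. Under $P_\theta$, its gradient at $\theta$ is a sum of $m$ bounded martingale differences, so its second moment is $O(m)$. Taylor's formula gives $\mathbb E\Delta_Q^2=O(m\delta^2+m^2\delta^4)=O(m\delta^2)$. ∎

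### C. An Efficient Attack

The attack in Theorem 2 samples a history of the entire population. For $d\ge3$, a much weaker adversary reaches the same threshold.

**Theorem 3.** Let $d\ge3$, $k=o(n)$ and $m\ge Ck^{2/d}$, with $C$ sufficiently large. Given the zones, the histograms of the published traces, and only the target's profile $\theta_1$, an algorithm finds $\Pi_0(1)$ in $O(n^2)$ arithmetic operations with error probability $O((k/n)^{1/10})$.

The proof is in Appendix C.

### D. Extension to Matched Pairs

The loss caused by small zones can be avoided by choosing who meets.

**Theorem 4.** Let $d\ge1$ and $m=o(n^{2/d})$. Tile $\mathbb R^d$ by cubes of side $\delta$, where $m\delta^2\to0$ and $n\delta^d\to\infty$. After each epoch, pair the users of each cube uniformly at random, leaving one out if necessary, and use these pairs as the zones. Then perfect location privacy holds with $K=\Theta$.

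The proof is in Appendix A. No rule for forming zones can improve the order of this lifetime. Indeed, Theorem 2 with $k=n$ uses a single epoch and no zone information, and it succeeds when $m/n^{2/d}\to\infty$.

## VI. Markov Chain Model

Fix a strongly connected directed graph on the $r$ locations, with edge set $E$ and $d=|E|-r\ge1$. A profile lists the transition probabilities, with one outgoing edge omitted at each location. Let $\Theta$ consist of the profiles in which every edge has probability greater than a small fixed $\kappa>0$.

A trace consists of $m\ge r$ transitions. As in [1], every pseudonymous trace starts from location 1, which can be viewed as the site of the mix zones.

**Theorem 5.** Theorems 1, 2 and 4 hold in this model with $d=|E|-r$.

*Proof.* Their proofs use only Lemma 1 and the fact that the trace laws have a common finite support. The proof of Lemma 1(b) applies unchanged.

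For Lemma 1(a), consider the killed chain whose transition probabilities are the geometric means of those under $\theta$ and $\theta'$. The sum in (a) is the probability that this chain survives $m$ steps. By (3), some location has killing probability at least $|\theta-\theta'|^2/(8r)$. From any starting point, the chain reaches that location within $r-1$ steps with probability at least $\kappa^r$. The survival probability is thus at most
$$\left(1-\frac{\kappa^r|\theta-\theta'|^2}{8r}\right)^{\lfloor m/r\rfloor}\le\exp\left(-\frac{\kappa^r m|\theta-\theta'|^2}{16r^2}\right).\qquad∎$$

*Discussion:* The model assumes that epochs are independent given the profiles, and that zones are formed independently of the traces. Geographically constrained meetings are not covered. On the other hand, Propositions 1 and 2 below require no parametric structure, so they apply to other trace laws. The constants have not been optimized, and our bound on the leakage decays only as a power of $1/\log N$, where $N$ is the number of users in a cube.

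## VII. Conclusion

Repeated mixing in small zones can provide perfect location privacy against an adversary with unlimited observation time. When profiles have at least three parameters and meetings are random, it does so only for pseudonym lifetimes up to order $k^{2/d}$. The lifetime $n^{2/d}$ of a global shuffle is recovered by pairing similar users. We have not closed the logarithmic gap at $d=2$.

## Appendix A. Proof of Theorems 1 and 4

We reduce both theorems to the following *pair model*. There are $N$ users, whose trace laws $P_1,\dots,P_N$ have a common finite support. After epoch $t$, a uniformly random set of $M_t$ disjoint pairs of pseudonyms is announced, where the $M_t$ are i.i.d. copies of a variable $M$. Each pair is exchanged or not according to a secret fair coin. All other pseudonyms are kept. Formula (1) applies, with blocks of size one or two.

Put $\lambda=2\,\mathbb EM/N\in(0,1]$ and $\Delta(x)=\max_{u,v}\log(P_u(x)/P_v(x))$. Assume
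$$\operatorname{Var}M\le\mathbb EM,\qquad \max_u\mathbb E_{P_u}\Delta^2\le\iota\le10^{-4}\lambda. \tag{4}$$

**Proposition 1.** There are absolute constants $C$ and $N_0$ such that, under (4), the following hold for $N\ge N_0$ and every $T$.

(i) The expected number of users whose pseudonym in epoch 0 is guessed correctly is at most $CN/\log N$.

(ii) Let $\varphi$ be a function of a trace with at most $r$ values. If $D_{\rm KL}(P_u\|P_v)\le\eta$ for all $u,v$ in a set $S$ of users, then
$$\sum_{u\in S}I\big(\varphi(X_{u,0});\mathbf Y^{(T)}\big)\le\eta|S|+\frac{CrN}{\sqrt{\log N}}.$$

### A. Proof procedure

1. We show that the assignment $\Pi_0$ retains most of its entropy.
2. By interpolating between two users' laws, we show that every user retains a share of that entropy.
3. A variance bound turns this statement about expectations into one that holds with high probability.
4. We deduce that locations are hidden, and then reduce mix zones to pairs.

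### B. Detail of the proof

Set $\tau=\lceil100\log N/\lambda\rceil$ and $L=2\tau+1$. By (4), for large $N$,
$$L\iota\le\tfrac1{40}\log N. \tag{5}$$
Give the adversary
$$D=(\mathbf Y^{(\tau)},\Pi_{-\tau},\Pi_\tau).$$
Given $D$, observations outside this window are independent of the variables inside it. It therefore suffices to prove Proposition 1 with $D$ in place of $\mathbf Y^{(T)}$. Write $G$ for all the announced pairs in the window.

The inequality $|x-y|\le\frac{x+y}2|\log(x/y)|$ gives
$$D_{\rm KL}(P_u\|P_v)\le\sum_x(P_u(x)-P_v(x))\log\frac{P_u(x)}{P_v(x)}\le\iota. \tag{6}$$

For a discrete variable $Z$, let $\ell(Z\mid V)=-\log\mathbb P(Z\mid V)$ be its surprisal, evaluated at the realized values. We use three elementary facts.

- **(S1)** Any guess of $Z$ from $V$ succeeds with probability at most $\mathbb P(\ell(Z\mid V)\le x)+e^{-x}$.
- **(S2)** For any further data $V'$, we have $\mathbb E\exp\big(\ell(Z\mid V,V')-\ell(Z\mid V)\big)\le1$. This follows by conditioning on $(V,V')$ and summing over $Z$.
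- **(S3)** If $Z$ has at most $2^j$ values, where $j\ge1$, then $\mathbb P(\ell(Z\mid V)>x)\le2^je^{-x}$. Hence $\mathbb E\,\ell(Z\mid V)^2\le4j^2$.

**Lemma 2.** For large $N$, $H(\Pi_0\mid D)\ge\frac78N\log N$.

*Proof.* We first ignore the traces. Condition on $G$, on $\Pi_0$, and on the pseudonyms of users $j+1,\dots,N$ in epochs $0,\dots,\tau$. Let $w_t$ be the conditional law of $\Pi_t(j)$ on the $j$ remaining pseudonyms.

When two of these pseudonyms are paired, their masses are averaged. All other masses are kept or relabeled. In particular, $w_t$ depends only on the past. Averaging coordinates $x$ and $y$ lowers $\|w_t\|_2^2$ by $(w_t(x)-w_t(y))^2/2$, and each pair is announced with probability $\lambda/(N-1)$. Therefore
$$\mathbb E\|w_{t+1}\|_2^2-\frac1j=\left(1-\frac{\lambda j}{2(N-1)}\right)\left(\mathbb E\|w_t\|_2^2-\frac1j\right).$$
For $j\ge N/50$, this gives $\mathbb E\|w_\tau\|_2^2\le1/j+1/N\le100/N$. Entropy is at least $-\log\|w\|_2^2$. By the chain rule and Jensen's inequality, for large $N$,
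$$H(\Pi_\tau\mid G,\Pi_0)\ge0.98N\log(N/100)\ge0.95N\log N.$$

The same bound holds for $H(\Pi_0\mid G,\Pi_{-\tau})$. The Markov property now gives
$$H(\Pi_0\mid G,\Pi_{-\tau},\Pi_\tau)=H(\Pi_0\mid G,\Pi_{-\tau})+H(\Pi_\tau\mid G,\Pi_0)-H(\Pi_\tau\mid G,\Pi_{-\tau})\ge0.9N\log N.$$

Finally, compare the $LN$ published traces with independent samples from $P_1$. By (6), they carry at most $LN\iota$ further nats about the history. Apply (5). ∎

For a set $B$ of users and $u\notin B$, define
$$g_u(B)=\ell\big(\Pi_0(u)\mid D,\Pi_0|_B\big).$$
Fix a set $A$ with $|A|\le N/2$. Let $R$ be an independent, uniformly random subset of its complement. For $u\notin A$, put
$$\bar g_u=\mathbb E_R\,g_u\big(A\cup(R\setminus\{u\})\big),\qquad h_u=\mathbb E\,\bar g_u,$$
where $\mathbb E_R$ averages over $R$ only.

**Lemma 3.** For every $u\notin A$, $h_u\ge\frac13\log N$.

*Proof.* Define $h_u(q)$ in the same way, but with each user outside $A$ included in $R$ with probability $q$. This is an average of conditional entropies. It is nonincreasing in $q$, is at most $\log N$, and equals $h_u$ at $q=1/2$.

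Order the users outside $A$ by independent uniform marks in $[0,1]$. The chain rule and Lemma 2 give
$$\sum_{u\notin A}\int_0^1h_u(q)\,dq=H(\Pi_0\mid D,\Pi_0|_A)\ge\left(\tfrac78N-|A|\right)\log N\ge\tfrac34(N-|A|)\log N.$$
Each integral is at most $(\log N+h_u)/2$. So some $v\notin A$ has $h_v\ge\frac12\log N$.

We compare any other $u\notin A$ with this $v$. For $z\in[0,1]$, replace the law of user $u$ by $P^z=(1-z)P_u+zP_v$, both in generating the data and in computing the posterior. All log-likelihood ratios are still bounded by $\Delta$, and $\mathbb E_{P^z}\Delta^2\le\iota$.

Let $g^z$ denote any of the surprisals $g_w(B)$ in this model. Conditional probabilities sum to one, so $\mathbb E_z[\partial_zg^z]=0$. Hence
$$\frac{d}{dz}\mathbb E_z\,g^z=\mathbb E_z[g^zV_z],\qquad V_z=\sum_{|t|\le\tau}\partial_z\log P^z(X_{u,t}).$$
Condition on the pairs, the history, and the other users' traces. Then $V_z$ has mean zero and variance $LJ(z)$, where
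$$J(z)=\sum_x\frac{(P_v(x)-P_u(x))^2}{P^z(x)}.$$

Changing one trace from $x$ to $x'$ changes every log-weight in (1) by at most $\Delta(x)+\Delta(x')$. It changes $g^z$ by at most twice that amount. The Efron–Stein inequality [17] states that the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling each variable. It bounds the conditional variance of $g^z$ by $8L\iota$. By Cauchy–Schwarz,
$$\left|\frac{d}{dz}\mathbb E_z\,g^z\right|\le L\sqrt{8\iota J(z)}.$$

The integral $\int_0^1J(z)\,dz$ is the middle expression in (6), so it is at most $\iota$. Thus each of $h_u$ and $h_v$ changes by at most $3L\iota$ between $z=0$ and $z=1$. At $z=1$ they are equal by symmetry. In the original model, (5) therefore gives
$$h_u\ge h_v-6L\iota\ge\left(\tfrac12-\tfrac3{20}\right)\log N\ge\tfrac13\log N.\qquad∎$$

Next, define
$$F_B=\log\sum_\sigma\Lambda(\sigma),$$
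where the sum is over compatible $\sigma$ with $\sigma_{-\tau}=\sigma_\tau=\mathrm{id}$ and $\sigma_0(u)=u$ for all $u\in B$. By (1),
$$g_u(B)=F_B-F_{B\cup\{u\}}. \tag{7}$$

**Lemma 4.** For every $B$, $\operatorname{Var}F_B\le CN\log N$.

*Proof.* Generate the pairs after epoch $t$ from a uniformly random list of all pseudonyms, by pairing its first $2M_t$ entries consecutively. Publishing the list does not change the posterior. Let $\rho_t$ be the corresponding list of true holders.

Then $F_B$ is a function of the independent variables $X_{u,t}$, $M_t$ and $\rho_t$. By Efron–Stein, its variance is at most the sum of the expected conditional variances due to each of them. By the bound on log-weights above, each trace contributes at most $2\iota$.

For the other variables we need a deletion estimate. Condition on $M_t$, and replace $j$ pairs, at prescribed places of the list, by singletons in the definition of $F_B$. The remaining histories are exactly those that agree with the truth on the $j$ corresponding coins. So $F_B$ decreases by the surprisal of those coins given $D$, $\Pi_0|_B$ and the public lists. By (S3),
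$$\mathbb E[(\text{decrease})^2]\le4j^2. \tag{8}$$

Let $M'$ be an independent copy of $M_t$. By symmetry and (8), the contribution of $M_t$ is
$$\mathbb E\big[(F_B(M_t)-F_B(M'))^2\,\mathbf 1\{M_t>M'\}\big]\le4\,\mathbb E(M_t-M')_+^2=4\operatorname{Var}M.$$

For $\rho=\rho_t$, fix $M_t$ and expose the first $2M_t$ entries one at a time. Obtain $\rho'$ by exchanging entry $i$ with the entry in a uniformly chosen place among $i,\dots,N$. Given the first $i-1$ entries, $\rho(i)$ and $\rho'(i)$ are independent and uniform on the unused values. Given these two entries as well, each list is uniform in its remaining places. By Jensen's inequality and exchangeability, the $i$th martingale increment has second moment at most
$$\tfrac12\mathbb E\big(F_B(\rho)-F_B(\rho')\big)^2=\mathbb E\big(F_B(\rho)-F_B(\rho')\big)_+^2.$$
The exchange destroys at most two pairs, and adding pairs can only increase $F_B$. By (8), the last expression is at most 16. So $\rho_t$ contributes at most $32\,\mathbb EM$.

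Altogether, $\operatorname{Var}F_B\le LN(2\iota+18\lambda)\le CN\log N$. ∎

**Lemma 5.** For every $A$ with $|A|\le N/2$,
$$\sum_{u\notin A}\mathbb P\left(g_u(A)\le\tfrac18\log N\right)\le\frac{CN}{\log N}.$$

*Proof.* Put $\varepsilon_u=-1$ if $u\in R$, and $\varepsilon_u=1$ otherwise. Let $\widetilde F_B=F_B-\mathbb EF_B$. By (7),
$$\bar g_u-h_u=2\,\mathbb E_R\big[\varepsilon_u\widetilde F_{A\cup R}\big].$$
The $\varepsilon_u$, $u\notin A$, are orthonormal functions of $R$. Bessel's inequality and Lemma 4 give
$$\sum_{u\notin A}\operatorname{Var}\bar g_u\le4\max_B\operatorname{Var}F_B\le CN\log N.$$
By Lemma 3 and Chebyshev's inequality,
$$\sum_{u\notin A}\mathbb P\left(\bar g_u<\tfrac14\log N\right)\le\frac{CN}{\log N}.$$

Finally, (S2) and Jensen's inequality give $\mathbb E\,e^{\bar g_u-g_u(A)}\le1$. So $\bar g_u-g_u(A)\ge\frac18\log N$ has probability at most $N^{-1/8}$. Combining the two bounds proves the lemma. ∎

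**Proof of Proposition 1.** Part (i) follows from Lemma 5 with $A=\varnothing$ and (S1).

For (ii), split $S$ into at most three parts, so that we may assume $s=|S|\le N/2$. Let $U_1,\dots,U_s$ be an independent uniform ordering of $S$. Put
$$j_i=\Pi_0(U_i),\qquad W=\Pi_0(S),\qquad A_i=\{U_1,\dots,U_{i-1}\}.$$
Let $e_i$ be the best probability of guessing $U_i$ from $(D,j_1,\dots,j_s,U_{<i})$. We first show
$$\sum_ie_i\le\frac{CN}{\sqrt{\log N}}. \tag{9}$$

For each fixed ordering, define
$$b_i=g_{U_i}(A_i),\qquad b_i'=\ell\big(\Pi_0(U_i)\mid D,W,\Pi_0|_{A_i}\big).$$
Given $(D,\Pi_0)$, the sequence $(j_1,\dots,j_s)$ is a uniform ordering of $W$. Hence $b_i'$ is also the surprisal of $U_i$ given $(D,j_1,\dots,j_s,U_{<i})$.

The chain rule gives $\sum_i\mathbb E(b_i-b_i')\le H(W)\le N\log2$. Also, (S2) gives $\mathbb E(b_i'-b_i)_+\le1$. Thus $\sum_i\mathbb E(b_i-b_i')_+\le2N$.

Given $A_i$, the user $U_i$ is uniform among $s-i+1$ users. Lemma 5 and the inequality $\min(1,x)\le\sqrt x$ imply
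$$\mathbb P\left(b_i\le\tfrac18\log N\right)\le\sqrt{\frac{CN}{(s-i+1)\log N}}.$$
By (S1) and Markov's inequality,
$$e_i\le N^{-1/16}+\mathbb P\left(b_i\le\tfrac18\log N\right)+\frac{16\,\mathbb E(b_i-b_i')_+}{\log N}.$$
Summing over $i$ proves (9).

Now put $\xi_u=\varphi(X_{u,0})$ and $\xi=(\xi_u)_{u\in S}$. Let $D'$ consist of $(j_1,\dots,j_s)$ together with $D$, but with the traces $Z_i=Y_{j_i,0}$ erased. The traces $(X_{u,0})_{u\in S}$ are mutually independent, and are independent of $(D',U_1,\dots,U_s)$. Therefore
$$\sum_{u\in S}I(\xi_u;D)\le I(\xi;D)\le\sum_iI(\xi;Z_i\mid D',Z_{<i}). \tag{10}$$

Fix $i$, and let $w$ be the law of $U_i$ given $(D',U_{<i})$. Then $\mathbb E\max_uw_u\le e_i$. Given also $\xi$ and $Z_{<i}$, the trace $Z_i$ has law
$$\widehat P=\sum_uw_uP_u(\,\cdot\mid\varphi=\xi_u).$$
Let $P_*$ be the law of any fixed user in $S$. By convexity, the $i$th term of (10) is at most $\mathbb ED_{\rm KL}(\widehat P\|P_*)$.

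Let $\nu_u$ and $\nu_*$ be the laws of $\varphi$ under $P_u$ and $P_*$. Put $\hat\nu=\sum_uw_u\delta_{\xi_u}$ and $\bar\nu=\sum_uw_u\nu_u$. Averaging over $\xi$, the chain rule and convexity give
$$\begin{aligned}\mathbb E_\xi D_{\rm KL}(\widehat P\|P_*)&\le\mathbb E_\xi D_{\rm KL}(\hat\nu\|\bar\nu)+D_{\rm KL}(\bar\nu\|\nu_*)+\sum_uw_u\big[D_{\rm KL}(P_u\|P_*)-D_{\rm KL}(\nu_u\|\nu_*)\big]\\&\le\mathbb E_\xi D_{\rm KL}(\hat\nu\|\bar\nu)+\eta.\end{aligned}$$
Bounding relative entropy by the $\chi^2$ divergence,
$$\mathbb E_\xi D_{\rm KL}(\hat\nu\|\bar\nu)\le\sum_y\frac{\sum_uw_u^2\nu_u(y)}{\bar\nu(y)}\le r\max_uw_u.$$
So the $i$th term of (10) is at most $\eta+re_i$. Together with (9), this proves (ii). ∎

**Lemma 6.** In the model of Section III, fix the profiles and a set $\mathcal J$ of $N\ge2$ users. The adversary can be given extra information that reduces her problem for $\mathcal J$ to a pair model with
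$$\operatorname{Var}M\le\mathbb EM,\qquad\lambda\ge\tfrac1{64}\min(kN/n,1).$$

*Proof.* Reveal the pseudonyms of all users outside $\mathcal J$ in all epochs. Put $b=\min\{k,\max(2,\lfloor n/(2N)\rfloor)\}$.

In each zone, choose $\lfloor k/b\rfloor$ disjoint groups of $b$ incoming pseudonyms uniformly at random. From every group containing at least two pseudonyms held by $\mathcal J$, select two of those at random. For each selected pair, reveal the unordered set of its two successors. For every other pseudonym, reveal its successor.

All histories consistent with this information are equally likely. They are described by an initial assignment within $\mathcal J$ and one bit for each selected pair. After renaming the outgoing pseudonyms, we obtain the pair model. The remaining data are independent of it given the pairs.

The numbers of members of $\mathcal J$ in the groups are multivariate hypergeometric. Such counts are negatively associated [18]; in particular, increasing functions of different counts have nonpositive covariance. Since $M$ is a sum of increasing indicator functions of these counts, $\operatorname{Var}M\le\mathbb EM$.

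There are at least $n/(2b)$ groups. Each contains exactly two members of $\mathcal J$ with probability at least
$$\binom b2\frac{N(N-1)}{n(n-1)}\left(1-\frac{(b-2)N}{n}\right)\ge\frac{b^2N^2}{16n^2}.$$
Thus $\lambda\ge bN/(16n)$. The claim follows from $b\ge\min(k,n/(4N))$. ∎

**Proof of Theorem 1.** For a small constant $\gamma\in(0,1)$, tile $\mathbb R^d$ by cubes of side
$$\delta=\begin{cases}\gamma\min(m^{-1/2},\,k/m),&d=1,\\ \gamma\,m^{-1/2},&d\ge2.\end{cases}$$
Take $c=\gamma^2$. In both cases, the hypotheses give
$$n\delta^d\to\infty,\qquad m\delta^2\le\gamma\min(k\delta^d,1).$$
For all small $\gamma$, the cubes that meet $K$ lie in one compact set $K'\subset\Theta$.

Call such a cube *good* if it contains $N\ge f_{\min}n\delta^d/2$ profiles. By Chebyshev's inequality, the probability that $\theta_1\in K$ and its cube is not good tends to zero.

Apply Lemma 6 to the users of a good cube. By Lemma 1(b), we may take $\iota=C_{K'}m\delta^2$. Then (4) holds once $\gamma$ is small enough.

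Divide the cube into $q^d$ equal subcubes. Within each of them, Lemma 1(b) and the argument for (6) allow $\eta=C_{K'}/q^2$. By Proposition 1(ii), the average leakage over the users of the cube is at most
$$\frac{C_{K'}}{q^2}+\frac{Crq^d}{\sqrt{\log N}},$$
uniformly in the horizon and in the observation being protected.

Users are exchangeable, so the expectation in Definition 1 equals the corresponding average over all users. Cubes that are not good contribute $o(1)$, because the leakage is at most $\log r$. Let $n\to\infty$ and then $q\to\infty$. The statement about guessing $\Pi_0(1)$ follows in the same way from Proposition 1(i). ∎

**Proof of Theorem 4.** Reveal the cube to which the holder of each pseudonym belongs. A cube with $N\ge2$ users is then a pair model with $M=\lfloor N/2\rfloor$ and $\lambda\ge2/3$. For cubes meeting a compact set $K$, Lemma 1(b) gives $\iota=O(m\delta^2)\to0$. The preceding proof applies to every such $K$, and we let $K$ increase to $\Theta$. ∎

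## Appendix B. Proof of Theorem 2

We begin with a bound for arbitrary fixed trace laws with a common finite support.

**Proposition 2.** Let $c(u,v)\ge0$ satisfy $\sum_x\sqrt{P_u(x)P_v(x)}\le e^{-2c(u,v)}$, so that $c(u,u)=0$. Define $\mu_u>0$ by
$$\sum_{v=1}^n\frac1{e^{\mu_u+c(u,v)}-1}=\frac1{2p}. \tag{11}$$
If $\sigma$ is sampled from the posterior based on epochs $1,\dots,T$, then
$$\mathbb E\sum_{u,t}c(u,\sigma_t(u))\le T\sum_u\mu_u+n\log(1/p).$$

*Proof.* Write $\Gamma(\sigma)=\sum_{u,t}c(u,\sigma_t(u))$, and condition on the partitions $\mathcal P=(\mathcal P_t)$. The true history has weight 1. So every compatible history $s$ satisfies
$$\mathbb P(\sigma=s\mid\mathcal P)\le\mathbb E\min(1,\Lambda(s))\le\mathbb E\sqrt{\Lambda(s)}\le e^{-2\Gamma(s)}.$$
The last step uses the fact that each trace occurs exactly once in (1).

Dropping the requirement that different users receive different pseudonyms, we obtain
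$$\mathbb E\big[e^{\Gamma(\sigma)}\mid\mathcal P\big]\le\sum_se^{-\Gamma(s)}\le\prod_uZ_u,\qquad Z_u=\sum_{v_1,\dots,v_T}e^{-\sum_tc(u,v_t)}.$$
The sum defining $Z_u$ is over sequences in which $v_t$ and $v_{t+1}$ share a block of $\mathcal P_t$. Two applications of Jensen's inequality give $\mathbb E\Gamma(\sigma)\le\sum_u\log\mathbb EZ_u$.

A sequence with $j$ maximal constant runs occurs in $Z_u$ with probability $p^{j-1}$. Summing freely over the user and the length of each run, and using (11),
$$e^{-\mu_uT}\,\mathbb EZ_u\le\sum_{j\ge1}p^{j-1}\Big(\sum_v\sum_{\ell\ge1}e^{-\ell(\mu_u+c(u,v))}\Big)^j=\frac1p.\qquad∎$$

Now let the profiles be random. By Lemma 1(a), we may take $c(u,v)=am|\theta_u-\theta_v|^2$. For $v\ne1$,
$$\mathbb E\big[e^{-\ell c(1,v)}\mid\theta_1\big]\le f_{\max}\left(\frac{\pi}{am\ell}\right)^{d/2}.$$
Define
$$\Sigma=(k-1)f_{\max}\left(\frac\pi{am}\right)^{d/2}\sum_{\ell\ge1}\frac{e^{-4p\ell}}{\ell^{d/2}}.$$
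The last sum is $O(p^{-1/2})$ for $d=1$, is $O(\log(2n/k))$ for $d=2$, and is $O(1)$ for $d\ge3$. Hence $m\ge Cm^+$ implies $\Sigma\le1/16$ when $C$ is large.

Fix $x\ge4p$. Given $\theta_1$, the variables
$$B_v=\frac{x}{e^{x+c(1,v)}-1},\qquad v\ne1,$$
are independent and lie in $[0,1]$. Their sum has mean at most $x\Sigma/p\le x/(16p)$.

The term $v=1$ of (11), evaluated at $x$, is at most $1/(4p)$. So $\mu_1>x$ forces $\sum_{v\ne1}B_v>x/(4p)$. Using $e^y\le1+(e-1)y$ on $[0,1]$, we get
$$\mathbb P(\mu_1>x)\le\exp\left(-\frac x{4p}+\frac{(e-1)x}{16p}\right)\le e^{-x/(8p)}.$$
It follows that $\mathbb E\mu_1\le12p$.

Take $T=\lceil p^{-1}\log(e/p)\rceil$. By Proposition 2 and exchangeability, some deterministic epoch $t$ satisfies
$$am\,\mathbb E|\theta_1-\theta_{\sigma_t(1)}|^2\le13p.$$
Shift the window so that this is epoch 0. The adversary outputs the pseudonym that the sampled history assigns to user 1.

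If she errs, then either another profile lies within distance $\rho$ of $\theta_1$, or $|\theta_1-\theta_{\sigma_0(1)}|>\rho$. The error probability is therefore at most
$$nf_{\max}(2\rho)^d+\frac{13k}{anm\rho^2}.$$
Choosing $\rho^{d+2}=k/(n^2m)$ proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Put $T=\lceil p^{-4/5}\rceil$, $L=2T+1$ and $\alpha=1/40$. By Hoeffding's inequality, there is $\beta=\beta(d)>0$ such that the empirical frequency vector $\hat\theta$ of any number $h$ of independent locations with profile $\theta$ satisfies
$$\mathbb E\,e^{\beta h|\hat\theta-\theta|^2}\le2. \tag{12}$$

**The algorithm.** A *route* is a sequence of pseudonyms, starting in epoch $-T$, in which consecutive entries belong to the same zone. For an interval $I$ of epochs, let $\hat\theta_I$ be the empirical frequency vector along the route. The *score* of a route is
$$\max\ \prod_I\frac{\exp\big(\beta m|I|\,|\hat\theta_I-\theta_1|^2\big)}{8|I|^2},$$
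where the maximum is over partitions of its time span into intervals.

Start from all $n$ pseudonyms and extend the routes one epoch at a time. Discard a route as soon as its score exceeds $L$. Output the epoch-0 pseudonym of any route that survives through epoch $T$.

**The true route survives.** Sum the product above over all prefixes of the true route and all their partitions. By (12), the expectation is at most
$$\sum_{j\ge1}\Big(\sum_{\ell\ge1}\frac1{4\ell^2}\Big)^j<1.$$
So the true route is discarded with probability at most $1/L$.

**Counting survivors.** Describe a route by its sequence of true holders. Suppose this sequence has $j$ maximal runs, with holders $v_i$ and lengths $\ell_i$. It is a route with probability $p^{j-1}$, independently of the traces.

If it survives, the product for its partition into runs is at most $L$. Apply Markov's inequality to the power $-\alpha$ of that product. Using (12) and
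$$|\hat\theta-\theta_1|^2\ge\tfrac12|\theta_v-\theta_1|^2-|\hat\theta-\theta_v|^2,$$
we bound the survival probability by
$$L^\alpha\prod_i2\ell_i^{2\alpha}e^{-\beta'm\ell_i|\theta_{v_i}-\theta_1|^2},\qquad\beta'=\alpha\beta/2.$$
Define
$$a_\ell=2p\,\ell^{2\alpha}\sum_{v\ne1}e^{-\beta'm\ell|\theta_v-\theta_1|^2},\qquad a_\ell'=2p\,\ell^{2\alpha}.$$
Fix the profiles, the run lengths, and which runs belong to user 1. The expected number of such survivors is at most $L^\alpha/p$ times a product with one factor per run. The factor is $a'_\ell$ for a run of user 1, and $a_\ell$ for any other run.

Let $\varepsilon=\sum_{\ell\le L}a'_\ell\le2pL^{1+2\alpha}=O(p^{0.16})$. Given $\theta_1$, the quantity $\sum_{\ell\le L}a_\ell$ is a sum over $v\ne1$ of independent variables in $[0,\varepsilon]$. Its mean is at most a constant times
$$km^{-d/2}\sum_{\ell\ge1}\ell^{2\alpha-d/2}.$$
The series converges because $d\ge3$, so the mean is at most $1/8$ when $C$ is large. By Chebyshev's inequality, the profiles satisfy
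$$\sum_{\ell\le L}(a_\ell+a'_\ell)\le\tfrac12 \tag{13}$$
with probability $1-O(\varepsilon)$. All remaining expectations are restricted to this event.

**Wrong routes do not survive.** In a complete route, the length of any one run is determined by the others.

First consider complete routes with at least two runs of user 1. Bound one of these factors by $2pL^{2\alpha}$, sum the other to get $\varepsilon$, and sum the rest using (13). The expected number of survivors is at most
$$\frac{L^\alpha}p\sum_{j\ge2}j^22^{-(j-2)}\cdot2pL^{2\alpha}\varepsilon=O(pL^{1+5\alpha})=O(p^{1/10}).$$

Next consider complete routes that are wrong in epoch 0 and have at most one run of user 1. That run, if present, lies on one side of epoch 0. So if there are $j$ runs, some run of another user has length at least $L/(2j)$. Its factor is at most
$$2pL^{2\alpha}\sum_{v\ne1}e^{-\beta'mL|\theta_v-\theta_1|^2/(2j)},$$
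which has expectation $O\big(L^{2\alpha}(j/L)^{d/2}\big)$. Summing the other factors using (13), the expected number of survivors is
$$O\Big(\frac{L^{3\alpha-d/2}}p\sum_{j\ge1}j^{1+d/2}2^{-j}\Big)=O(p^{0.14}).$$
The output is therefore correct with probability $1-O(p^{1/10})$.

**Running time.** By (13), the expected number of surviving routes of all lengths is at most $L^\alpha/p$. Each has $k$ extensions. The score of an extension can be computed in $O(L)$ operations from the scores and cumulative histograms of its prefixes, by maximizing over the last interval.

The expected work is thus $O(n+kL^{1+\alpha}/p)=O(np^{-0.82})$. Stop the algorithm after $n^2$ operations. Since $1/n\le p$, this adds $O(p^{0.18})$ to the error probability. Finally $p\le k/n$, which completes the proof. ∎
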